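\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\true}[1]{\llbracket #1 \rrbracket}
\newcommand{\MW}{\mathrm{MW}}
\newcommand{\gtop}{g^{\mathrm{clf}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Depth Hierarchy for Threshold Circuits of Small Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy of a threshold circuit is the largest number of its gates that output one on a single input. Uchizawa and Abe proved that the communication matrix of a circuit of size $s$, depth $d$, energy $e$ and weight $w$ has log-rank at most $ed(\log s+\log w+\log n)$. They took this to suggest that depth helps linearly in reducing energy.

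We show that a single level can help exponentially. For every constant $d\ge 2$ and every $\varepsilon>0$, we give an explicit Boolean function of $n$ variables that has a threshold circuit of depth $d+1$, linear size, linear weight and energy $O(\log n)$. Every threshold circuit of depth $d$ and energy at most $n^{1-\varepsilon}$ that computes it has size $2^{n^{\Omega(1)}}$, even with arbitrary real weights. The exponent depends only on $\varepsilon$, and a separation persists when $d$ is a small power of $n$. For constant $d$ the function has log-rank $O(\log^2 n)$, so the rank inequality has no converse. For constant $d\ge3$, we determine the energy of polynomial-size depth-$d$ circuits for the function up to a polylogarithmic factor.

Under the same limits on depth and energy, the lower bound also holds for ReLU circuits with real weights, and for discretized sigmoid circuits whose bitwidth is at most a small power of $n$.
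\end{abstract}

\section{Introduction}

\noindent{\bf Background}.
Firing is expensive for a neuron, and only a small fraction of the neurons in the cortex fire at a time. Uchizawa, Douglas and Maass~\cite{UDM} brought this constraint into circuit complexity by counting the gates of a threshold circuit that output one. The maximum of this count over all inputs is called the energy. They showed that logarithmic energy suffices to simulate any linear decision tree of polynomial size, provided that the circuit may be deep. It is natural to ask how much of this power comes from the depth.

Three lower bounds address the question. Uchizawa and Takimoto~\cite{UT} proved that the inner product function needs size $2^{\Omega(n/e^d)}$ at depth $d$ and energy $e$. Uchizawa~\cite{U20} proved that parity needs size $2^{n/(e2^{e+d}\log^e n)}$, which is informative for sub-logarithmic energy. Uchizawa and Abe~\cite{UA} considered a circuit $C$ of $2n$ variables with size $s$ and integer weights of absolute value at most $w$. For $e$ above a small constant, they proved that its communication matrix $M_C$ satisfies
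\begin{equation}\label{eq:UA}
 \log (rk(M_C))\le ed(\log s+\log w+\log n).
\end{equation}
They also showed that Eq.~\eqref{eq:UA} is tight up to a constant factor for disjointness and equality when $ed=o(n/\log n)$. For these functions, the bound lets one exchange depth for energy while keeping $ed$ fixed. Their interpretation was that depth helps linearly in making a network sparse.

If this exchange were always possible, the loss of one level could be repaired by a modest increase in energy, size or weight. The three bounds above do not exclude such a repair at every depth.

\smallskip
\noindent{\bf Our Results for Threshold Circuits}.
We prove that the repair fails at every depth.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $r_0$ with the following property. For all integers $n$ and $d\ge2$ such that $r=n/d\ge r_0$, there is an explicit Boolean function $f$ of $n$ variables satisfying (i)--(iii).
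\begin{description}
\item[(i)] $f$ has a threshold circuit of depth $d+1$, size at most $n$, weight at most $n$ and energy at most $d\log n+1$.
\item[(ii)] If a threshold circuit with arbitrary real weights computes $f$, has depth at most $d$, and has energy $e$ with $ed\le r^{1-\varepsilon}$, then its size is at least $2^{r^\delta}$.
\item[(iii)] $\log(rk(M_f))\le d\log^2 n$ for every partition of the variables into two sets.
\end{description}
\end{theorem}

For constant $d$, removing one level thus raises the energy from $O(\log n)$ to almost linear, unless the size becomes exponential. The depth need not be constant. For example, let $d=n^{1/4}$. Then energy $O(n^{1/4}\log n)$ and linear size suffice at depth $d+1$, whereas energy $n^{0.49}$ forces size $2^{n^{\Omega(1)}}$ at depth $d$.

The theorem also shows how far Eq.~\eqref{eq:UA} can be from the truth. Let $d$ be constant. For every depth-$d$ circuit computing $f$, the right side of Eq.~\eqref{eq:UA} is $n^{\Omega(1)}$, while the left side is $O(\log^2 n)$.

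The function $f$ follows a walk of $d$ steps on $m$ vertices. Each bit of the next vertex is decided by a majority vote. An integer parameter $h$ controls the number of voters, and for fixed $d$ and $h$ there are $\Theta(m^{1+1/h}\log^2m)$ variables. We call it the \emph{majority walk function}. Our lower bound on its energy is nearly optimal.

\begin{theorem}\label{thm:tight}
Fix $d\ge3$ and $h\ge1$. The majority walk function on $m$ vertices has a threshold circuit of depth $d$, size $O(m^2\log m)$ and energy $O(m\log m)$. Every threshold circuit of depth $d$ and size $m^{O(1)}$ computing it has energy $\Omega(m/\log^{h+2}m)$.
\end{theorem}

In particular, a restriction on the energy is necessary in Theorem~\ref{thm:main}(ii).

Exponential depth separations are known in other settings. Hajnal \emph{et al.}~\cite{HMPST} separated depth three from depth two for threshold circuits of small weight. H{\aa}stad and Goldmann~\cite{HG} separated consecutive depths for monotone threshold circuits. Safran~\cite{Saf} recently separated consecutive depths for ReLU networks, using real inputs on an exponential scale. Krishnan and Mossel~\cite{KM} treated ReLU networks with Boolean inputs and real outputs, for depths that are far apart. We are not aware of an earlier exponential separation of all consecutive depths for circuits of bounded energy.

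Our proof removes one level of the circuit for each step of the walk. The choice of a next vertex about which little is known follows lower bounds for pointer chasing~\cite{NW}. Passing to a subdomain on which a level becomes affine is also the plan of~\cite{Saf}. One of our tools, Lemma~\ref{lem:screen}, is a many-party form of a rectangle argument of Tur\'an and Vatan~\cite{TV} (see also~\cite{CMMS}). The main new ingredient is Lemma~\ref{lem:near}, together with its use at a tied vote. Near a suitable tie, the walk can be sent to many different vertices, yet few gates are activated by all these choices together.

\smallskip
\noindent{\bf Our Result for ReLU and Discretized Circuits}.
As in~\cite{UA}, we also consider circuits with other activation functions. Their top gate is a threshold gate, and their energy counts non-zero outputs. These activation functions do not make up for the missing level.

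\begin{theorem}\label{thm:disc}
Theorem~\ref{thm:main}(ii), with the same limits on depth and energy, holds for ReLU circuits with arbitrary real weights. It also holds for circuits with arbitrary real weights whose activation functions are monotone and take at most $2^{r^\delta}$ values, one of which is zero.
\end{theorem}

The second class contains the sigmoid and ReLU circuits discretized by rounding to bitwidth at most $r^\delta$.

\smallskip
\noindent{\bf Organization}.
Section~\ref{sec:pre} defines the circuits and the majority walk function. Section~\ref{sec:lb} proves the lower bound. Section~\ref{sec:ub} gives the constructions and completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:tight}. Section~\ref{sec:disc} derives Theorem~\ref{thm:disc}, and Section~\ref{sec:con} lists open questions. Three auxiliary proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

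We write $[n]=\{1,\dots,n\}$, and logarithms are binary. The value $\true{P}$ is one if the statement $P$ holds, and zero otherwise. For a vector $q$ and a set $W$ of coordinates, $q^W$ is obtained from $q$ by negating the coordinates in $W$. Given a partition of the variables of a Boolean function $f$ into two sets, $M_f$ is the table of values of $f$ whose rows and columns are the assignments to the two sets. Its rank $rk(M_f)$ may be taken over any field.

\subsection{Circuit Model}

\subsubsection{Threshold Circuits}
A circuit is an acyclic network of gates with input variables in $\{0,1\}$ and a top gate $\gtop$. The \emph{potential} $p_g$ of a gate $g$ is an affine function, with real coefficients, of the input variables and the outputs of the gates that feed $g$. A \emph{threshold gate} outputs $\true{p_g\ge0}$, and a \emph{threshold circuit} consists of threshold gates.

The \emph{level} of a gate is one more than the largest level of a gate feeding it, and is one if there is no such gate. The \emph{depth} is the level of $\gtop$, and the \emph{size} is the number of gates. We assume that every gate has a path to $\gtop$. We write $G_l$ for the set of gates other than $\gtop$ at level $l$. The \emph{energy} is the maximum, over all inputs, of the number of gates that output one. A circuit has \emph{weight} at most $w$ if all coefficients other than constant terms are integers of absolute value at most $w$.

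\subsubsection{Piecewise Affine Circuits}
We prove the lower bound in a more general model. Let $\kappa\ge2$. In a \emph{$\kappa$-piece circuit}, each gate $g$ outputs $\varphi_g(p_g)$. The real line is partitioned into at most $\kappa$ non-empty intervals, the \emph{pieces} of $g$, and $\varphi_g$ is affine on each piece. One piece, on which $\varphi_g$ vanishes, is designated as \emph{silent}. The gate is \emph{active} if its potential is outside the silent piece. The energy is the maximum number of active gates, and $\gtop$ is required to be a threshold gate. A threshold gate has the two pieces $(-\infty,0)$ and $[0,\infty)$, of which the first is silent. Thus a threshold circuit is a $2$-piece circuit of the same energy.

\subsection{Majority Walk Function}
Let $d\ge2$, $h\ge1$ and $b\ge3$ be integers, and put
\[
 k=hb,\qquad m=2^k,\qquad H=h2^{b-2},\qquad N=4(k+1)H .
\]
The set of \emph{vertices} is $V=\{-1,+1\}^k$, and $\one=(+1,\dots,+1)$. For each \emph{step} $l\in[d]$ there are $N$ \emph{voters} $(l,1),\dots,(l,N)$. The input assigns to the voter $(l,j)$ a \emph{table} $x_{l,j}:V\to V$. A table is encoded by $mk$ input variables, one for each sign. The \emph{tally} of step $l$ at a vertex $v$ is
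\[
 T_l(v)=\sum_{j=1}^N x_{l,j}(v)\in\mathbb{Z}^k .
\]
Let $v_0=\one$. For $l\in[d]$, let $v_l$ be the vertex that has $+1$ exactly in the coordinates where $T_l(v_{l-1})$ is non-negative. We define
\[
 \MW_{d,h,b}(x)=\true{v_d=\one}.
\]
The number of variables is $dNmk=d\cdot hk(k+1)\,m^{1+1/h}$.

\subsection{Boxes}
A \emph{box} is a product $B=\prod_i X_i$ of finitely many non-empty finite sets, called its \emph{sides}. A sub-box $\prod_i X_i'$ is \emph{$\alpha$-dense} in $B$ if $|X'_i|\ge\alpha|X_i|$ for every $i$. A real function on $B$ is \emph{additive} if it has the form $f(x)=\sum_i f_i(x_i)$. A condition $f(x)\ge t$ with $f$ additive is an \emph{additive inequality}.

A \emph{box of inputs} has one side for each voter, and this side is a set of tables. Every affine function of the input variables is additive on such a box. Let $X$ be the side of a voter. The \emph{options} of the voter at a vertex $v$ are the vectors $a(v)$ with $a\in X$. The voter is \emph{free at $v$} if it has more than $7m/8$ options at $v$.

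\section{Lower Bound}\label{sec:lb}

This section proves a quantitative form of the lower bound. It restricts only the activity within each level.

\begin{theorem}\label{thm:lb}
Let $C$ be a $\kappa$-piece circuit of size $s$ and depth at most $d$ that computes $\MW_{d,h,b}$. Let $e\ge1$ be an integer such that, on every input, each $G_l$ has at most $e$ active gates. Then
\begin{equation}\label{eq:lb}
 m<576\,(k+1)\cdot ed\cdot\bigl(32\log (sm)\bigr)^{h}\cdot\log(2\kappa s).
\end{equation}
\end{theorem}

The proof shrinks a box of inputs in $d-1$ rounds. Round $l$ fixes the tables of step $l$ and makes the outputs of $G_l$ additive. We find one restriction of the later steps that achieves this for many values of $v_l$ at once. This restriction cannot constrain the votes at all of those vertices, so we can choose a $v_l$ at which most voters of the next step are free. At the end, $\gtop$ has to evaluate the last step alone, which is impossible.

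\subsection{Three Lemmas}

The first lemma concerns halfspaces such that each point of a cube lies in few of them. It finds a point whose prescribed nearby points, taken together, also lie in few of them. It is essential that this point does not depend on the thresholds.

\begin{lemma}\label{lem:near}
Let $(w_\tau)_\tau$ be a family of at most $S$ vectors in $\R^H$, where $S\ge2$. Let $\cA$ be a family of $M\ge1$ subsets of $[H]$, each of size $h$, and let $L=8\lceil\log(SM)\rceil$. Then there is $\sigma\in\{-1,+1\}^H$ such that the following holds for all real numbers $(t_\tau)_\tau$ and all $e$. If every $y\in\{-1,+1\}^H$ satisfies at most $e$ of the inequalities $\langle w_\tau,y\rangle\ge t_\tau$, then
\[
 \bigl|\{\tau \mid \langle w_\tau,\sigma^A\rangle\ge t_\tau \text{ for some } A\in\cA\}\bigr|\le 4L^he .
\]
\end{lemma}

\begin{proof}
Let $J\subseteq[H]$ contain each element independently with probability $1/L$. For each $\tau$ and $A\in\cA$, define
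\[
 \pi_{\tau,A}(\sigma)=\Pr_J\Bigl[\sum_{i\in J\setminus A}w_{\tau,i}\sigma_i\le0\Bigr].
\]
We first find $\sigma$ for which all these probabilities are at least $1/4$.

Fix $\tau$ and $A$, and let $\sigma$ be uniformly random. Color the elements of $[H]$ independently and uniformly with $L$ colors. Each color class $J_1,\dots,J_L$ has the same distribution as $J$. Put $I_a=\true{\sum_{i\in J_a\setminus A}w_{\tau,i}\sigma_i\le0}$. Then $L\pi_{\tau,A}(\sigma)$ is the expectation of $I_1+\dots+I_L$ over the coloring. For a fixed coloring, the variables $I_a$ depend on disjoint coordinates of $\sigma$, and so they are independent. By symmetry, each equals one with probability at least $1/2$. Jensen's inequality now gives, as in Hoeffding's treatment of $U$-statistics~\cite{Hoe},
\[
 \Ex_\sigma\bigl[3^{-L\pi_{\tau,A}(\sigma)}\bigr]
 \le \Ex_{\mathrm{coloring}}\,\Ex_\sigma\bigl[3^{-(I_1+\dots+I_L)}\bigr]\le(2/3)^L .
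\]
By Markov's inequality,
\[
 \Pr_\sigma[\pi_{\tau,A}(\sigma)<1/4]\le 3^{L/4}(2/3)^L=(256/729)^{L/8}<2^{-L/8}\le\frac1{SM}.
\]
A union bound over $\tau$ and $A$ yields the required $\sigma$. No threshold was used in choosing it.

Now let thresholds be given, and suppose that $\langle w_\tau,\sigma^A\rangle\ge t_\tau$ for some $A\in\cA$. The event $A\subseteq J$ has probability $L^{-h}$ and is independent of $J\setminus A$. Hence, with probability at least $L^{-h}/4$, we have $A\subseteq J$ and
\[
 \langle w_\tau,\sigma^J\rangle=\langle w_\tau,\sigma^A\rangle-2\sum_{i\in J\setminus A}w_{\tau,i}\sigma_i\ge t_\tau .
\]
The expected number of inequalities satisfied by $\sigma^J$ is at most $e$. Therefore there are at most $4L^he$ such $\tau$.
\end{proof}

The other two lemmas shrink a box. In both, the density does not depend on the number of sides or on the magnitude of the functions. They are proved in the Appendix.

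\begin{lemma}\label{lem:screen}
Let $S,E\ge1$ be integers. Suppose that at most $S$ additive inequalities are given on a box $Z$, and that every point of $Z$ satisfies at most $E$ of them. Then there is a $\frac12(2S)^{-E}$-dense sub-box on which all but at most $E$ of the inequalities fail at every point.
\end{lemma}

\begin{lemma}\label{lem:shift}
Let $f$ be additive on a box $Z$, and let $\R$ be partitioned into at most $\kappa$ intervals. Let $(c_A)_{A\in\cA}$ be a finite family of real numbers, and let $\rho\ge1$ be an integer. Then there is a $(1/\rho)$-dense sub-box $Z'$ such that, for all but at most $\kappa|\cA|/\rho$ indices $A$, the function $f+c_A$ maps $Z'$ into a single interval of the partition.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lb}}

Suppose that Eq.~\eqref{eq:lb} fails. Put
\[
 M=m/4^h,\qquad L=8\lceil\log(2sM)\rceil,\qquad E=4L^he,\qquad \Delta=3E\log(2\kappa s).
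\]
Since $4M\le m$, we have $L\le 8\log(sm)$. Our supposition therefore implies
\begin{equation}\label{eq:budget}
 48(k+1)\,d\Delta\le M .
\end{equation}
For $0\le l\le d-1$, call a box $B$ of inputs \emph{$l$-good} if it satisfies the following conditions.
\begin{description}
\item[(a)] Each side of steps $1,\dots,l$ is a single table. In particular, $v_l$ is constant on $B$.
\item[(b)] The output of every gate in $G_1\cup\dots\cup G_l$ is additive on $B$.
\item[(c)] Each side of steps $l+1,\dots,d$ contains at least a $2^{-l\Delta}$ fraction of all $m^m$ tables.
\item[(d)] At most $H$ voters of step $l+1$ are not free at $v_l$.
\end{description}
The box of all inputs is $0$-good. We construct a $(d-1)$-good box, and then derive a contradiction from it. Both parts use the following claim, which is proved in the Appendix.

\begin{claim}\label{clm:tie}
Consider a box of inputs, a step and a vertex $v$. Suppose that tables are prescribed for at most $2H$ voters of the step, and that its other voters are free at $v$. Then tables for the other voters can be chosen from their sides so that the tally at $v$ is the zero vector.
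\end{claim}

Let $1\le l\le d-1$, let $B$ be $(l-1)$-good, and let $v$ be the value of $v_{l-1}$ on $B$. Write $B=Y\times Z$, where $Y$ covers steps $1,\dots,l$ and $Z$ covers the later steps. We find an $l$-good sub-box in four stages.

\smallskip
\noindent{\bf Stage 1: choosing switches}.
Partition $[k]$ into $h$ \emph{windows} of size $b$. Choose $H$ voters of step $l$ that are free at $v$, call them \emph{switches}, and number them by $[H]$. Assign $2^{b-2}$ switches to each window, and let $W(i)$ be the window of switch $i$. For each switch $i$ in turn, choose $q_i\in V$ such that
\begin{itemize}
\item both $q_i$ and $q_i^{W(i)}$ are options of $i$ at $v$; and
\item on $W(i)$, the vector $q_i$ differs from both $q_{i'}$ and $-q_{i'}$ for every earlier switch $i'$ of the same window.
\end{itemize}
The first condition excludes fewer than $m/4$ vectors. The second excludes fewer than $2\cdot2^{b-2}\cdot m/2^b=m/2$ vectors. Hence $q_i$ exists. Choose tables $a_i^{+1}$ and $a_i^{-1}$ in the side of $i$ with $a_i^{+1}(v)=q_i$ and $a_i^{-1}(v)=q_i^{W(i)}$. A vector $y\in\{-1,+1\}^H$ \emph{sets} the switches by giving the table $a_i^{y_i}$ to switch $i$.

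Let $\cA$ be the family of subsets of $[H]$ that contain exactly one switch of each window. Then $|\cA|=2^{(b-2)h}=M$.

\smallskip
\noindent{\bf Stage 2: choosing a tie}.
By (b), the potential of each $g\in G_l$ is additive on $B$. The gate is active exactly when its potential lies above or below its silent piece. Since $B$ is finite, each of these two mutually exclusive conditions can be written as an additive inequality on $B$. We thus obtain at most $2s$ inequalities
\[
 f_\tau(\xi)+f'_\tau(z)\ge t_\tau\qquad(\xi\in Y,\ z\in Z),
\]
where $f_\tau$ and $f'_\tau$ are additive. We call them \emph{triggers}. Each point of $B$ satisfies at most $e$ triggers.

Let $f_{\tau,i}$ be the summand of $f_\tau$ that belongs to switch $i$, and put
\[
 w_{\tau,i}=\bigl(f_{\tau,i}(a_i^{+1})-f_{\tau,i}(a_i^{-1})\bigr)/2 .
\]
Let $\sigma$ be given by Lemma~\ref{lem:near} for these vectors, the family $\cA$ and $S=2s$. Set the switches by $\sigma$. Give each voter of step $l$ that is not free at $v$ an arbitrary table from its side. By (d) and Claim~\ref{clm:tie}, the remaining tables of step $l$ can be chosen so that $T_l(v)=0$.

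For $y\in\{-1,+1\}^H$, let $\xi(y)\in Y$ be the point in which $y$ sets the switches and all other voters keep these tables. Write $\xi_A=\xi(\sigma^A)$ for $A\in\cA$. Negating $\sigma_i$ changes the tally at $v$ by $-2\sigma_iq_i$ on $W(i)$ and by zero elsewhere. Thus $\xi_A$ sends the walk to the vertex $u_A$ that agrees with $-\sigma_iq_i$ on $W(i)$ for each $i\in A$. By the choice of the vectors $q_i$, \emph{the $M$ vertices $u_A$ are distinct}.

We have $f_\tau(\xi(y))=\gamma_\tau+\langle w_\tau,y\rangle$ for constants $\gamma_\tau$. Fix any $z\in Z$. All points $(\xi(y),z)$ lie in $B$, so the conclusion of Lemma~\ref{lem:near} applies to the thresholds $t_\tau-\gamma_\tau-f'_\tau(z)$. Consequently, every $z\in Z$ satisfies at most $E$ of the additive inequalities
\begin{equation}\label{eq:max}
 f'_\tau(z)\ge t_\tau-\max_{A\in\cA}f_\tau(\xi_A).
\end{equation}

\smallskip
\noindent{\bf Stage 3: shrinking the later steps}.
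Apply Lemma~\ref{lem:screen} to the inequalities~\eqref{eq:max}. We obtain a $\frac12(4s)^{-E}$-dense sub-box $Z_1$ of $Z$ on which all but at most $E$ of them fail everywhere. Call a gate of $G_l$ \emph{live} if one of its triggers corresponds to an exceptional inequality. There are at most $\min(E,s)$ live gates. Every other gate of $G_l$ stays in its silent piece on $\{\xi_A\}\times Z_1$, for every $A\in\cA$.

The potential of a live gate at $(\xi_A,z)$ has the form $c_A+f(z)$, where $f$ is additive and does not depend on $A$. Starting from $Z_1$, apply Lemma~\ref{lem:shift} to each live gate in turn, with the pieces of that gate and $\rho=2\kappa s$. Let $Z_2$ be the final box. Each application has at most $M/(2s)$ exceptional sets $A$. Hence there is $\cA'\subseteq\cA$ with $|\cA'|\ge M/2$ such that, for every $A\in\cA'$ and $g\in G_l$, the potential of $g$ stays in one piece on $\{\xi_A\}\times Z_2$. The output of $g$ is then additive on this box.

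Since $\kappa\ge2$, the density of $Z_2$ in $Z$ is at least $\frac12(4s)^{-E}(2\kappa s)^{-E}\ge2^{-\Delta}$. Therefore $\{\xi_A\}\times Z_2$ satisfies (a), (b) and (c) with index $l$ for every $A\in\cA'$.

\smallskip
\noindent{\bf Stage 4: choosing the next vertex}.
Consider a voter of step $l+1$ with its side $X$ in $Z_2$. If there are $\lambda$ vertices at which it is not free, then
\[
 2^{-d\Delta}\le |X|/m^m\le(7/8)^\lambda\le2^{-\lambda/6},
\]
and so $\lambda\le6d\Delta$. The vertices $u_A$ with $A\in\cA'$ are distinct. By averaging, at one of them the number of voters of step $l+1$ that are not free is at most
\[
 \frac{6d\Delta N}{M/2}=\frac{48(k+1)d\Delta}{M}\cdot H\le H,
\]
where we used Eq.~\eqref{eq:budget}. For this $A$, the box $\{\xi_A\}\times Z_2$ is $l$-good.

\smallskip
\noindent{\bf The top gate}.
By induction there is a $(d-1)$-good box $B$. Every gate other than $\gtop$ lies in $G_1\cup\dots\cup G_{d-1}$, so the potential $p$ of $\gtop$ is additive on $B$. Let $v$ be the value of $v_{d-1}$ on $B$, and let $W=\{1,2\}$.

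Take two voters of step $d$ that are free at $v$. There is $q\in V$ whose first two coordinates differ, such that $q,q^W$ are options of the first voter and $-q,-q^W$ are options of the second. Indeed, there are $m/2$ candidates, and each of the four conditions excludes fewer than $m/8$. Choose tables $a_0,a_1$ of the first voter with values $q,q^W$ at $v$, and tables $a'_0,a'_1$ of the second with values $-q,-q^W$ at $v$. Since $H+2\le2H$, Claim~\ref{clm:tie} lets us fix the other voters within $B$ so that the pair $(a_0,a'_0)$ gives $T_d(v)=0$.

Let $x^{ij}\in B$ be the resulting input that uses $(a_i,a'_j)$. Both $x^{00}$ and $x^{11}$ have tally zero, so $\MW_{d,h,b}$ equals one on them. The tallies of $x^{01}$ and $x^{10}$ are $q-q^W$ and $q^W-q$. Each has a negative coordinate in $W$, so $\MW_{d,h,b}$ equals zero on these inputs. By additivity,
\[
 0\le p(x^{00})+p(x^{11})=p(x^{01})+p(x^{10})<0 .
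\]
This contradiction proves Theorem~\ref{thm:lb}.\qed

\subsection{Choice of Parameters}

\begin{corollary}\label{cor:param}
Let $\varepsilon\in(0,1)$, $h=\lceil2/\varepsilon\rceil$ and $\delta=\varepsilon/(4(h+1))$. Let $d\ge2$, and suppose that $r=n/d$ is sufficiently large in terms of $\varepsilon$. Let $b$ be the largest integer for which $\MW_{d,h,b}$ has at most $n$ variables, and let $f$ be this function padded to $n$ variables with dummy ones. Suppose that a $\kappa$-piece circuit of depth at most $d$ and energy $e$ computes $f$, where $\kappa\le2^{r^\delta}$ and $ed\le r^{1-\varepsilon}$. Then its size $s$ is at least $2^{r^\delta}$.
\end{corollary}

\begin{proof}
Fixing the dummy variables does not increase size, depth or energy. Below, the implied constants depend only on $\varepsilon$. For large $r$ we have $b\ge3$ and $k\le\log r$. The maximality of $b$ gives $r=O(m^{1+1/h}\log^2r)$. Since $1/(h+1)<\varepsilon/2$, it follows that
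\[
 m=\Omega\bigl(r^{1-\varepsilon/2}/\log^2r\bigr).
\]
If $s<2^{r^\delta}$, then $\log(sm)$ and $\log(2\kappa s)$ are both $O(r^\delta)$. The right side of Eq.~\eqref{eq:lb} is then $O(r^{1-3\varepsilon/4}\log r)$. For large $r$ this is less than $m$, contrary to Theorem~\ref{thm:lb}.
\end{proof}

\section{Tightness of the Lower Bound}\label{sec:ub}

We now show that the majority walk function becomes easy with one more level, or with energy slightly above $m$.

\subsection{Upper Bounds}

\begin{lemma}\label{lem:ub}
The function $\MW_{d,h,b}$ has threshold circuits of weight at most $N$ with
\begin{description}
\item[(i)] depth $d+1$, size at most $dmk$ and energy at most $dk+1$;
\item[(ii)] depth $d$, size at most $m^2k+dmk$ and energy at most $(m+d)k$, if $d\ge3$.
\end{description}
\end{lemma}

\begin{proof}
Let $c_{l,v,t}$ be the number of voters of step $l$ whose vote at $v$ has $+1$ in coordinate $t$. It is a sum of $N$ input variables. For $\eta\in\{0,1\}^k$ and $v\in V$, put
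\[
 D(\eta,v)=\sum_{t:\,v(t)=+1}(1-\eta(t))+\sum_{t:\,v(t)=-1}\eta(t),
\]
where $v(t)$ and $\eta(t)$ denote coordinates. This is affine in $\eta$. It is zero if $\eta$ encodes $v$, and at least one otherwise.

(i) Level one has the $k$ gates $\eta_1(t)=\true{c_{1,\one,t}\ge N/2}$, so $\eta_1$ encodes $v_1$. For $2\le l\le d$, level $l$ has the gates
\[
 g_{l,v,t}=\true{c_{l,v,t}-N\cdot D(\eta_{l-1},v)\ge N/2}\qquad(v\in V,\ t\in[k]).
\]
Here $\eta_l(t)$ stands for the sum $\sum_v g_{l,v,t}$, which is substituted into the potentials of the next level and needs no gate. Suppose that $\eta_{l-1}$ encodes $v_{l-1}$. Then only the $k$ gates with $v=v_{l-1}$ can output one, and $\eta_l$ encodes $v_l$. The top gate is $\true{\sum_t\eta_d(t)\ge k}$. The size is $k+(d-1)mk+1\le dmk$, and the energy is at most $dk+1$.

(ii) Keep the gates $\eta_1(t)$, and add to level one the $mk$ gates $\mu_u(t)=\true{c_{2,u,t}\ge N/2}$ for $u\in V$ and $t\in[k]$. Level two has the $m^2k$ gates
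\[
 g'_{u,v,t}=\true{c_{3,v,t}-N\cdot D(\eta_1,u)-N\cdot D(\mu_u,v)\ge N/2}.
\]
Only those with $(u,v)=(v_1,v_2)$ can output one, so the sums $\eta_3(t)=\sum_{u,v}g'_{u,v,t}$ encode $v_3$. The later steps and the top gate are as in (i), each one level lower. The energy is at most $mk+(d-1)k+1\le(m+d)k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The upper bound is Lemma~\ref{lem:ub}(ii). For the lower bound, put $\kappa=2$ and $\log s=O(\log m)$ in Eq.~\eqref{eq:lb}.
\end{proof}

\subsection{Rank}

\begin{lemma}\label{lem:rank}
For every partition of the variables, the communication matrix of $\MW_{d,h,b}$ has rank at most $(2N+2)^{dk}$.
\end{lemma}

\begin{proof}
Give the two sets of variables to two players. When both know $v_{l-1}$, the first sends her contributions to the $k$ counts $c_{l,v_{l-1},t}$, and the second replies with $v_l$. There are at most $((N+1)^k2^k)^d$ transcripts. The matrix is the sum of one rank-one matrix for each accepting transcript.
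\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $f$ and $\delta$ from Corollary~\ref{cor:param}. The case $\kappa=2$ of that corollary is (ii). Since $dNmk\le n$, we have $dmk\le n$, $k\le\log n$ and $2N+2\le n$. Thus Lemma~\ref{lem:ub}(i) gives (i), and Lemma~\ref{lem:rank} gives (iii).
\end{proof}

\section{ReLU and Discretized Circuits}\label{sec:disc}

In~\cite{UA}, discretized circuits are handled by a simulation with threshold circuits that multiplies the depth by a logarithmic factor. Such a simulation cannot preserve a separation of consecutive depths. This is why we proved Theorem~\ref{thm:lb} directly for $\kappa$-piece circuits.

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
A ReLU gate has the silent piece $(-\infty,0]$ and one other piece. If an activation function is monotone and takes at most $\kappa$ values, including zero, then its level sets are at most $\kappa$ intervals. We take these as pieces, with the zero set as the silent piece. In both cases a gate is active exactly when its output is non-zero, so the two notions of energy agree. Corollary~\ref{cor:param} now applies.
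\end{proof}

\section{Conclusions}\label{sec:con}

The product $ed$ in Eq.~\eqref{eq:UA} describes the rank that a sparse circuit can attain, but it does not describe the functions that the circuit can compute. At every constant depth, one more level can lower the energy from almost linear to logarithmic. Neither real weights nor size $2^{n^{o(1)}}$ can replace that level.

Our lower bound concerns exact computation and worst-case energy. We do not know whether the same separation holds for approximate computation, or for average energy under a natural distribution. It is also open whether, for constant $d$, the energy $O(\log n)$ of the deeper circuit can be reduced to a constant for some other separating function.

\begin{thebibliography}{99}
\bibitem{CMMS} A.~Chattopadhyay, M.~Mahajan, N.~Mande and N.~Saurabh. Lower bounds for linear decision lists. arXiv:1901.05911, 2019.
\bibitem{HMPST} A.~Hajnal, W.~Maass, P.~Pudl\'ak, M.~Szegedy and G.~Tur\'an. Threshold circuits of bounded depth. \emph{J. Comput. Syst. Sci.}, 46(2):129--154, 1993.
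\bibitem{HG} J.~H{\aa}stad and M.~Goldmann. On the power of small-depth threshold circuits. \emph{Computational Complexity}, 1:113--129, 1991.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{KM} N.~Krishnan and E.~Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.
\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22(1):211--219, 1993.
\bibitem{Saf} I.~Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
\bibitem{TV} G.~Tur\'an and F.~Vatan. Linear decision lists and partitioning algorithms for the construction of neural networks. In \emph{Foundations of Computational Mathematics}, pages 414--423. Springer, 1997.
\bibitem{U20} K.~Uchizawa. Size, depth and energy of threshold circuits computing parity function. In \emph{ISAAC 2020}, LIPIcs 181, 54:1--54:13, 2020.
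\bibitem{UA} K.~Uchizawa and H.~Abe. Exponential lower bounds for threshold circuits of sub-linear depth and energy. arXiv:2107.00223, 2021. Also in \emph{MFCS 2023}, article 85.
\bibitem{UDM} K.~Uchizawa, R.~Douglas and W.~Maass. On the computational power of threshold circuits with sparse activity. \emph{Neural Computation}, 18(12):2994--3008, 2006.
\bibitem{UT} K.~Uchizawa and E.~Takimoto. Exponential lower bounds on the size of constant-depth threshold circuits with small energy complexity. \emph{Theoret. Comput. Sci.}, 407:474--487, 2008.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:screen}}
Write the inequalities as $\sum_i f_{\tau,i}(x_i)\ge t_\tau$. We maintain a box $\prod_iX_i$ and a set of marked inequalities, each of which holds on the whole box. Initially the box is $Z$ and nothing is marked.

For an unmarked $\tau$ and a side $X_i$, list $X_i$ in non-increasing order of $f_{\tau,i}$. Let $U_{\tau,i}$ consist of the first $\lfloor|X_i|/(2S)\rfloor+1$ elements, and let $\theta_{\tau,i}$ be the value of $f_{\tau,i}$ on the last of them. If $\sum_i\theta_{\tau,i}\ge t_\tau$ for some unmarked $\tau$, then $\tau$ holds on all of $\prod_iU_{\tau,i}$. In that case we pass to this box, mark $\tau$, and repeat with the new sides. Each repetition keeps at least a $1/(2S)$ fraction of every side. The box remains non-empty and its points satisfy all marked inequalities, so there are at most $E$ repetitions.

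When the process stops, $\sum_i\theta_{\tau,i}<t_\tau$ for every unmarked $\tau$. Delete from each $X_i$ the elements on which $f_{\tau,i}$ exceeds $\theta_{\tau,i}$ for some unmarked $\tau$. At most $S\cdot|X_i|/(2S)=|X_i|/2$ elements are deleted. Every unmarked inequality fails at every point of the remaining box.\qed

\subsection{Proof of Lemma~\ref{lem:shift}}
Write $Z=\prod_iX_i$ and $f=\sum_if_i$. List $X_i$ in non-decreasing order of $f_i$, and associate the open interval $((j-1)/|X_i|,\,j/|X_i|)$ with its $j$th element. For $a\in[\rho]$, let $X_i^a$ consist of the elements whose intervals meet $((a-1)/\rho,\,a/\rho)$. Comparing lengths gives $|X_i^a|\ge|X_i|/\rho$. Thus $Z^a=\prod_iX_i^a$ is $(1/\rho)$-dense.

If the $j$th element lies in $X_i^a$ and the $j'$th lies in $X_i^{a+1}$, then $(j-1)/|X_i|<a/\rho<j'/|X_i|$, and so $j\le j'$. Hence
\[
 \min_{Z^1}f\le\max_{Z^1}f\le\min_{Z^2}f\le\max_{Z^2}f\le\dots\le\max_{Z^\rho}f .
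\]
Fix $A$ and add $c_A$ to this sequence. The resulting sequence passes from one interval of the partition to another at most $\kappa-1$ times. So there are at most $\kappa-1$ values of $a$ for which $f+c_A$ does not map $Z^a$ into a single interval. By averaging over $a$, some $Z^a$ has at most $\kappa|\cA|/\rho$ exceptional indices $A$.\qed

\subsection{Proof of Claim~\ref{clm:tie}}
Group the voters of the step into $N/2=2(k+1)H$ pairs. At most $2H$ pairs contain a voter with a prescribed table. Choose the other tables in these pairs arbitrarily from their sides. Together, these pairs contribute to the tally a vector with even entries whose absolute values sum to at most $4kH$.

At least $2kH$ pairs remain, and both voters of each are free at $v$. Such a pair can contribute zero, since some option $q$ of its first voter has $-q$ as an option of its second. It can also contribute $+2$ or $-2$ in any one coordinate $t$ and zero elsewhere. To see this, consider the $m/2$ vectors $q$ with the desired sign in coordinate $t$. For all but fewer than $m/4$ of them, $q$ is an option of the first voter and $-q^{\{t\}}$ is an option of the second. The sum $q-q^{\{t\}}$ is the desired contribution.

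We use at most $2kH$ of the remaining pairs to cancel the earlier contribution, and let the others contribute zero.\qed

\end{document}
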